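# The Computational Value of Projectivity: A Trade-off Between Sample Size and Degree for Rank-One Latent Trees

Claude

*Autonomous unpublished manuscript*

This note asks whether the guarantee of Parikh et al. (2014) can be improved in two directions at once: to fewer sentences than embedding dimensions, and to trees that are not projective. We consider rank-one models with symmetric binary hidden states, bounded edge lengths, normalized embeddings in $\mathbb R^p$, and correlations that decay as a power $0<\beta<1/2$ of constituent size. Suppose that the sentence length $\ell$ is a large fixed power of $p$, and that $D$ lies between a constant and $p^{1/4}$. Up to logarithmic factors in the sample size, we prove two results.

- The undirected tree can be recovered from $p/D^{1-2\beta}$ sentences. This takes polynomial time if the tree is projective, and time $\ell^{O(D)}$ otherwise.
- Without projectivity, $p/D^{1-2\beta}$ is the threshold for *statistics of degree $D$*, which are sums of arbitrary functions of $D$ words. Below it, on a shuffled complete binary tree, they cannot tell two siblings from two words on opposite sides of the root.

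The lower bound is the main result. It is unconditional, but it concerns this class of statistics and not all algorithms. We begin by showing that small sets of words are nearly independent, and then derive both results.

## 1 Near Independence

We observe $N$ independent sentences that share one unknown binary tree on $\ell\ge4$ words. Identify a node $v$ with the set of words below it. Write $\pi(v)$ for its parent, and $j\wedge k$ for the smallest node containing words $j$ and $k$. The tree is *projective* if every node is a span.

In each sentence, every node (including each leaf) has a hidden sign $z_v$. The root sign is uniform, and $z_v$ equals $z_{\pi(v)}$ times an independent sign of mean $\theta_v$. Thus $\rho_{uv}=\mathbb E[z_uz_v]$ is the product of the edge means between $u$ and $v$. Given the signs, the embeddings $w_j\in\mathbb R^p$ are independent, and the law of $w_j$ depends only on $j$ and $z_j$.

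**Assumption 1.** *For fixed $0<\beta<1/2$ and $\kappa>1$:*

1. *$\mathbb E[w_j\mid z_j]=z_j\mu_j$ for an unknown $\mu_j$ with $\|\mu_j\|^2\ge1/\kappa$, and $\mathbb E[w_jw_j^\top]\preceq\kappa I$.*
2. *$1/\kappa\le\theta_v\le1-1/\kappa$.*
3. *$|v|^{-\beta}/\kappa\le\rho_{vj}^2\le\kappa|v|^{-\beta}$ whenever $j\in v$.*

These are linear models in the sense of Parikh et al. (2014), with $m=1$ and a single tag sequence. For suitable $\kappa$, the class includes every tree in which each child has at least a third of its parent's words: take $\theta_v=(|v|/|\pi(v)|)^{\beta/2}$. Throughout, $c$ and $C$ are positive constants that depend only on $\beta,\kappa$.

The lower bound uses the **balanced model**. Its tree is the complete binary tree, and every edge has mean $\theta=2^{-\beta/2}$. Following Paninski (2008), word $j$ has independent uniform signs $\lambda_{j,1},\dots,\lambda_{j,p}$, drawn once for the corpus. In each sentence it draws a uniform *index* $a\in[p]$ and emits
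$$w_j=\sqrt p\,z_j\lambda_{j,a}e_a .$$
For every value of $\lambda$, Assumption 1 holds with $\kappa=1/(1-\theta)$ and $\|\mu_j\|=1$. We take $\ell\ge p$ in this model.

The *column* $W_j$ lists the $N$ embeddings of word $j$. Put $b=\lceil6N/p+4\log_2\ell\rceil$, and let $\Omega$ be the set of columns in which every index occurs fewer than $b$ times. A column falls outside $\Omega$ with probability at most
$$p\,(eN/bp)^b\le p2^{-b}\le\ell^{-3}.$$
In Lemmas 1, 2 and 4 we condition on all columns lying in $\Omega$. This event has probability at least $1-\ell^{-2}$. It constrains only the indices, separately for each word.

Let $Q$ be the uniform law on $\Omega$. Densities and norms of functions refer to powers of $Q$, and $H$ denotes the mean-zero subspace of $L^2(Q)$.

**Lemma 1.** *In the balanced model, let $0<\epsilon\le1$, $2\le D\le p$, and*
$$1\le N\le\frac{c\,\epsilon\,p}{D^{1-2\beta}\log\ell}.\tag{1}$$
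*Let $B$ be a node with $|B|\ge p^{4/\beta}$, and condition on any values of $z_B$ in the $N$ sentences. Then:*

*(a) Each column in $B$ has density between $(1+\epsilon)^{-1}$ and $1+\epsilon$.*

*(b) For $j\in B$, for $U\subseteq B$ with $|U|\le D+2$, and for all functions $g,\psi$,*
$$|\mathbb E[g(W_j)\psi(W_U)]|\le(1+\epsilon)^{|U|+1}\|g\|\,\|\psi\|.$$

*(c) For $\psi\in H$, $\operatorname{Var}\big(\sum_{k\in B}\psi(W_k)\big)\ge\|\psi\|^2$.*

*Proof.* **Part (a).** Consider one sentence and a set $S\subseteq B$ of at most $D+3$ words. Put $m_v=\mathbb E[z_v\mid z_{S\cap v}]$. If $v$ has children $v',v''$, Bayes' rule gives
$$m_v=\tanh\big(\tanh^{-1}(\theta m_{v'})+\tanh^{-1}(\theta m_{v''})\big).$$
So $|m_v|\le\theta(|m_{v'}|+|m_{v''}|)$, and by induction $|m_B|\le|S||B|^{-\beta/2}\le3/p$.

Conditioning on $z_B$ multiplies the law of $z_S$ by $1+z_Bm_B$. Over $N$ sentences, it therefore changes the law of $W_S$ pointwise by a factor between $(1-3/p)^N$ and $(1+3/p)^N$. By (1), this factor lies between $(1+\epsilon)^{-1}$ and $1+\epsilon$. Without the conditioning a single column has law $Q$, which proves (a).

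**Part (b).** By the same comparison, applied to $|g|$ and $|\psi|$, we may drop the conditioning on $z_B$ at the cost of one factor $1+\epsilon$. Put $S=U\setminus\{j\}$, and let $h_\omega$ be the density of $W_S$ given $W_j=\omega$. By two applications of Cauchy–Schwarz, it suffices to show that $\|h_\omega\|\le(1+\epsilon)^{|S|}$ for every $\omega\in\Omega$.

Given hidden signs $z\in\{\pm1\}^N$, a column with indices $a_t$ and observed signs $\varsigma_t$ has density $q_z=\mathbb E_\lambda\prod_t(1+\varsigma_tz^t\lambda_{a_t})$. This expression is nonnegative, so extending the sum from $\Omega$ to all columns gives
$$(1-\ell^{-3})\langle q_z,q_{z'}\rangle
\le\mathbb E_{\lambda,\lambda'}\prod_t\Big(1+z^tz'^t\frac{\langle\lambda,\lambda'\rangle}p\Big)
\le\mathbb E\,e^{\langle z,z'\rangle\langle\lambda,\lambda'\rangle/p}
\le e^{\langle z,z'\rangle^2/2p}.$$

Draw two independent copies of all hidden signs from their law given $W_j=\omega$. Let $y^t\in\{\pm1\}^S$ be their coordinatewise product in sentence $t$, and put $Y=\sum_ty^t$. Then
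$$\|h_\omega\|^2\le(1-\ell^{-3})^{-|S|}\,\mathbb E\,e^{\|Y\|^2/2p}.\tag{2}$$

Group the sentences by their index in $\omega$. Given $\omega$, we have $z_j^t=\varsigma_t\lambda_{j,a_t}$, where the $\lambda_{j,a}$ are still independent and uniform. So distinct groups are independent, and each single sentence keeps its prior law. Each group has at most $b$ sentences. Hölder's inequality within groups and Utility Lemma 1 now give
$$\mathbb E\,e^{\langle u,Y\rangle}\le\exp\big(CbND^{1-2\beta}\|u\|^2\big)\qquad(u\in\mathbb R^S).$$
Averaging over $u\sim\mathcal N(0,I/p)$ yields
$$\mathbb E\,e^{\|Y\|^2/2p}\le\big(1-2CbND^{1-2\beta}/p\big)^{-|S|/2}.$$
Under (1), $b\le C\log\ell$ and $\ell^{-3}\le1/p\le c\epsilon$. For small $c$, the right side of (2) is thus at most $(1+\epsilon)^{2|S|}$.

**Part (c).** Two columns $W_k,W_{k'}$ are independent and identically distributed given the signs at $k\wedge k'$. Hence all covariances in the sum are nonnegative. By (a), each of the $|B|\ge2$ variances is at least $\|\psi\|^2/2$. □

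## 2 Theoretical Guarantees With And Without Projectivity

Our main guarantee locates the sample size at which statistics of a given degree first detect a bracket. The intuition is that two sentences with the same index at word $j$ reveal the product of their hidden signs there. Pooled over a constituent of $s$ words, these coincidences become useful when $Ns^{1-2\beta}$ exceeds $p$. A parser must then guess a large constituent before it can see the small ones. There are few spans to try, but many subsets.

A function of the $\ell$ columns has **degree at most $D$** if it is a sum of arbitrary functions of at most $D$ columns each. This is coordinate degree (Hopkins, 2018; Kunisky, 2024), with a whole column as one coordinate. The class contains all polynomials of degree $D$ in the embeddings, of degree $D/2$ in the empirical pairwise spectral distances, and of degree $D/4$ in the outcomes of quartet tests.

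Shuffle the columns of the balanced model uniformly at random. Let $P_1$ be their law given that the first two are siblings, and $P_0$ their law given that the root separates the first two. As in Coja-Oghlan et al. (2022), we also condition both laws on a typical event, here that all columns lie in $\Omega$. Define
$$\operatorname{Adv}_D=\sup_{\deg f\le D}\frac{\mathbb E_1f}{\sqrt{\mathbb E_0f^2}}.$$
A positive constant attains the value $1$. Splitting off the constant part shows that every $f$ of degree at most $D$ satisfies
$$|\mathbb E_1f-\mathbb E_0f|^2\le(\operatorname{Adv}_D^2-1)\operatorname{Var}_0f.$$

Lemma 1 controls one set of words at a time, whereas $f$ may combine all such sets. The next lemma bridges this gap.

**Lemma 2.** *Cut the balanced model into $K>2$ nodes of $r\ge2$ words each. Suppose that each satisfies (a)–(c) of Lemma 1, with $D\ge2$ and $\epsilon\le1$. Put*
$$\tau=\sqrt{D/(K-2)},\qquad\Lambda=(8r)^3,\qquad x=2D\Lambda\tau.$$
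*If $x\le1/3$, then $\operatorname{Adv}_D\le(1+\epsilon)^4(1+3x)+96x$.*

For the upper bounds, let $w_A$ concatenate the embeddings of a word set $A$. Put $\Sigma(A,B)=\mathbb E[w_Aw_B^\top]$, with empirical version $\widehat\Sigma(A,B)$. Given a size parameter $s$, set
$$c_0=\kappa^{-4/\beta},\qquad n=\lceil C_1p\,s^{2\beta-1}\rceil,\qquad\gamma^2=c_1s^{\beta-1},\qquad\Delta=c_2\gamma^2.$$
The constants $C_1,c_1,c_2$ are chosen in that order. Let $L$ be the least even integer that is at least $\log_2n$.

A *candidate* is an ordered pair $(A,B)$ of disjoint nonempty word sets with $|A|+|B|\le s$. There are at most $(2\ell)^s$ candidates. If the tree is known to be projective, we keep only the at most $\ell^4$ pairs of spans. This is our only use of projectivity.

**Algorithm 1.** Steps 2 and 3 each use a fresh sample, and estimate expectations by a median of means.

1. **Probes.** Take one fresh sentence and $L+1$ fresh batches of $n$ sentences, shared by all candidates. For each candidate, start from $w_B$ in the single sentence. Multiply alternately by $\widehat\Sigma(A,B)$ and $\widehat\Sigma(B,A)$, $L$ times in all, with one batch per multiplication. For each $j\in A$, multiply the result by $\widehat\Sigma(j,B)$ from the last batch. If this vector is nonzero, normalize it and call it a *probe* for $j$. Repeat for $\lceil C\log(\ell/\delta)\rceil$ rounds.

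2. **Selection.** For each $j$, estimate $y^\top\Sigma(j,k)y'$ for all $k\ne j$, all probes $y$ for $j$, and all probes $y'$ for $k$. Let $y_j$ be the $y$ in the estimate of largest absolute value.

3. **Merging.** Start with one group per word. A group $A$ carries a score $x_A=|A|^{\beta/2-1}\sum_{j\in A}\pm\langle y_j,w_j\rangle$. Let $G_{AB}$ estimate $\mathbb E[x_Ax_B]$. Call a quartet of groups $AA'|BB'$ *confirmed* if
$$(|G_{AA'}|-\Delta)_+(|G_{BB'}|-\Delta)_+>(|G_{AB}|+\Delta)(|G_{A'B'}|+\Delta).$$
Among the pairs $A,B$ with $|A|+|B|<c_0\ell$ that no confirmed quartet separates, merge one of least total size. Before merging, reverse the signs in $B$ if $G_{AB}<0$. When no such pair remains, join the groups by a tree that displays the confirmed quartets.

Step 1 is a noisy power method (Hardt and Price, 2014). Multiplying independent samples to work below the dimension also appears in Kong and Valiant (2018). Step 3 combines the quartet test of Anandkumar et al. (2011) with averaging over recovered subtrees, as in Mossel (2004).

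**Lemma 3.** *Under Assumption 1, let $v$ have children $A$ and $B$, with $c_0s\le|v|\le s\le p$, and let $j\in A$. With probability at least $c$, one round of Step 1 on $(A,B)$ gives a probe $y$ with $|\langle y,\mu_j\rangle|\ge\gamma$.*

These lemmas give the threshold.

**Theorem 1.** *Fix $0<\beta<1/2$. In the balanced model, let $p\ge C$, $\ell\ge p^{32/\beta}$, and $D\ge2$.*

*(a) If $D\le p$, $0<\epsilon\le1$, and $\displaystyle N\le\frac{c\,\epsilon\,p}{D^{1-2\beta}\log\ell}$, then $\operatorname{Adv}_D\le1+\epsilon$.*

*(b) If $D\le p^{1/4}$ and $\displaystyle N\ge\frac{C\,p\log p\,\log\ell}{D^{1-2\beta}}$, then $\operatorname{Adv}_D\ge\ell$.*

*Proof.* For (a), we may assume $N\ge1$. Let $r$ be the power of two in $[p^{4/\beta},2p^{4/\beta})$, and put $K=\ell/r$. Lemma 1 applies to all $K$ nodes. Since $K-2\ge p^{28/\beta}/4$ and $\Lambda\le2^{12}p^{12/\beta}$,
$$x\le2^{14}p^{3/2-2/\beta}\le1/p\le c\epsilon.$$
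Lemma 2 gives $\operatorname{Adv}_D\le1+C\epsilon$. Rescaling $\epsilon$ proves (a).

For (b), run Step 1 on the shuffled columns with $s=D$ and $\delta=1/8$. Consider every pair $(y,y')$ of probes for the first two columns whose candidates have the same union $A\cup B$. Estimate $y^\top\Sigma(1,2)y'$ on fresh sentences. Let $f$ count the estimates whose absolute value is at least $\theta^2\gamma^2/2$. Then $f$ has degree at most $D$, and it is a sum of $M$ indicators with $\log M\le CD\log\ell$.

By Utility Lemma 3, $CD^{3-2\beta}\log\ell$ sentences make each estimate accurate to $\theta^2\gamma^2/4$, except with probability $M^{-2}\ell^{-4}$. Since $D\le p^{1/4}$, we have $D^{3-2\beta}\le p/D^{1-2\beta}$, so the stated $N$ suffices.

If the root separates the two words, every true value has magnitude at most $\ell^{-\beta}<\theta^2\gamma^2/4$. So $\mathbb Ef^2\le M\,\mathbb Ef\le\ell^{-4}$.

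If they are siblings, they have a common ancestor with between $D/2$ and $D$ words. By Lemma 3, with probability at least $7/8$ some true value has magnitude at least $\theta^2\gamma^2$. So $f\ge1$ with probability at least $3/4$.

As $f\ge0$, conditioning on $\Omega$ leaves $\mathbb E_0f^2\le2\ell^{-4}$ and $\mathbb E_1f\ge1/2$. □

The same sample size is enough to recover the whole tree, for every model in the class.

**Theorem 2.** *Under Assumption 1, let $1/c_0\le s\le\min(\ell,p)$ and $0<\delta\le1/2$. With probability at least $1-\delta$, Algorithm 1 returns the correct undirected tree in each of the following cases.*

*(a) The tree is projective and $N\ge C(p\,s^{2\beta-1}\log p+s^{2-2\beta})\log(\ell/\delta)$. The number of arithmetic operations is bounded by a fixed polynomial in $\ell,p,N$.*

*(b) The tree is arbitrary and $N\ge C(p\,s^{2\beta-1}\log p+s^{3-2\beta})\log(\ell/\delta)$. The number of operations is at most $\ell^{O(s)}$ times such a polynomial.*

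*Proof.* By Utility Lemma 2, the largest ancestor of $j$ with at most $s$ words satisfies the hypothesis of Lemma 3. In both cases its children form a candidate. So with probability $1-\delta/3$, every word has a probe with $|\langle y,\mu_j\rangle|\ge\gamma$.

**Selection.** By Utility Lemma 3 and a union bound over pairs of probes, all estimates in Step 2 are accurate to $\Delta$ with probability $1-\delta/3$. This union bound accounts for the extra factor $s$ in (b).

The true values factor as $\langle y,\mu_j\rangle\cdot\rho_{jk}\langle y',\mu_k\rangle$. The parent of $j$ has bounded size, so the largest magnitude $h$ of the second factor is at least $c\gamma$. The selected true value has magnitude at least $\gamma h-2\Delta$. Hence $|\langle y_j,\mu_j\rangle|\ge\gamma-2\Delta/h\ge\gamma/2$.

**Quartets.** For a node $v$, let $x_v$ be the score whose signs make every $\pm\langle y_j,\mu_j\rangle$ positive. Assumption 1 and Utility Lemma 2 give
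$$\mathbb E[x_v\mid z_v]=g_vz_v\quad\text{with }g_v\ge c\gamma,\qquad\mathbb Ex_v^2\le C.$$
For disjoint nodes, $\mathbb E[x_ux_v]=g_ug_v\rho_{uv}$. With probability $1-\delta/3$, the sample of Step 3 estimates all these $O(\ell^2)$ quantities to within $\Delta$. Negating a score only negates its estimates.

Suppose that the groups are nodes with scores $\pm x_v$. Confirming $AA'|BB'$ implies $\rho_{AA'}\rho_{BB'}>\rho_{AB}\rho_{A'B'}$, so every confirmed quartet is true. Conversely, a true quartet satisfies
$$\rho_{AB}\rho_{A'B'}\le(1-1/\kappa)^2\rho_{AA'}\rho_{BB'}.$$
After division by the $g_v$, each factor in the test differs from its correlation by at most $Cc_2$. So for small $c_2$, a true quartet is confirmed whenever $\rho_{AA'}$ and $\rho_{BB'}$ exceed a given constant.

**Merging.** We show by induction that Step 3 forms true nodes in order of size, with scores $\pm x_v$. Let $q$ be the least size of a node that has not been formed. Every group then has size between $c_0q$ and $q$. By Utility Lemma 2, it has correlation at least $c$ with every group below its grandparent.

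Let $A,B$ be non-sibling groups with $|A|+|B|<c_0\ell$. Their parents are distinct, and neither parent is the root. The branch that leaves the $A$–$B$ path at $\pi(A)$ contains a group $A'$ below the grandparent of $A$. Choose $B'$ likewise. Then $AA'|BB'$ is true and confirmed, so $A$ and $B$ are not merged.

No true quartet separates siblings. The algorithm therefore merges the children of a smallest unformed node. Their covariance has magnitude at least $c\gamma^2>\Delta$, so their signs are aligned correctly.

At termination $q\ge c_0\ell$. At most $c_0^{-2}$ groups remain, and all their correlations are at least $c$. The confirmed quartets are exactly the true ones, and these determine the undirected tree on the groups. The operation counts follow from the number of candidates. □

**The resulting gap.** Fix $0<a<1/4$. Let $N=\lceil p^{1-a(1-2\beta)}\rceil$, and let $\ell$ be a power of two with $p^{32/\beta}\le\ell\le p^{O(1)}$. Apply Theorem 2 with $s=\lceil p^a(\log p)^{3/(1-2\beta)}\rceil$ and $\delta=1/\ell$. As $p\to\infty$, projective trees in the class are recovered in polynomial time, and arbitrary ones in time $\exp(p^{a+o(1)})$. By Theorem 1, in the shuffled balanced model $\operatorname{Adv}_D\to1$ for $D\le p^{a'}$, for every fixed $a'<a$.

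Parikh et al. (2014) motivate projectivity by the worst-case hardness of finding a minimal tree. With enough data it is not needed for tractability, since Anandkumar et al. (2011) recover arbitrary trees efficiently. The sample bounds of both papers are at least of order $p$ in the balanced model, so neither covers the range above.

The closest trade-off between time and sample size that we know is that of Ding et al. (2024) for sparse PCA, which also enumerates small subsets. Low-degree bounds for deciding whether two points share a cluster are known for Gaussian mixtures (Even et al., 2024; Carpentier and Verzelen, 2026). These results concern polynomials in Gaussian models without hierarchy. Theorem 1 allows arbitrary functions of each column, compares two laws that both contain the entire tree, and identifies the exponent of $D$.

Treating degree as a proxy for running time remains a heuristic. Koehler and Mossel (2022) show that it can fail for a different tree problem, that of estimating the root state. We have also not optimized the exponent $32/\beta$, and Theorem 1 says nothing about shorter sentences.

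## 3 Lemma Proofs

We prove Lemma 2 in two stages. We first expand $f$ around the mean contribution of the $K$ nodes, and show that its coefficients decay geometrically (Lemma 4). We then evaluate the expansion under $P_1$. Bounding an advantage through a triangular system follows Schramm and Wein (2022), and expanding in the underlying independent variables follows Sohn and Wein (2025). Here the independent variables are entire subtrees.

**The expansion.** Let $f$ have degree at most $D$. Both laws are invariant under permutations of the last $\ell-2$ columns, so by Jensen's inequality we may take $f$ symmetric in them. By the symmetry of the tree, $f$ under $P_1$ then has the law of $f_1$, its value with $W_1,W_2$ placed first. Under $P_0$ it has the law of $f_0$, its value with $W_1,W_\ell$ placed first.

Call the nodes $B_1,\dots,B_K$, from left to right, *blocks*. Until the end of the proof of Lemma 2, condition on the signs of all block roots in all sentences. The blocks are then independent. Put $\sigma^2=\mathbb Ef_0^2$.

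Let $\mathcal A=\bigoplus_{d=0}^D\operatorname{Sym}^d(H)$, with the inner product inherited from the tensor powers of $H$. Multiply by symmetrizing the tensor product and discarding degrees above $D$. This makes $\mathcal A$ a commutative algebra, and $\|aa'\|\le\|a\|\|a'\|$ for homogeneous elements. Write $a^{[d]}$ for the part of $a$ of degree $d$.

Let $\delta_\omega\in H$ and $\bar\delta_\omega\in L^2(Q)$ represent evaluation at $\omega$ in their respective spaces. The decomposition of Hoeffding (1948), applied to the last $\ell-2$ arguments, gives a map $F:\Omega^2\to\mathcal A$ with
$$f(\omega_1,\dots,\omega_\ell)=\Big\langle F(\omega_1,\omega_2),\ \prod_{k\ge3}(1+\delta_{\omega_k})\Big\rangle.$$

Put $X_i=\prod_{k\in B_i\setminus\{1,\ell\}}(1+\delta_{W_k})$ and $\mathcal I=\{2,\dots,K-1\}$. For $i\in\mathcal I$, the mean $M_i=\mathbb EX_i$ has constant term $1$ and is therefore invertible. The element
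$$\xi_i=X_iM_i^{-1}-1$$
has mean zero and no constant term.

Define $\Phi:\Omega^2\to\mathcal A$ by $\langle\Phi,a\rangle=\langle F,a\prod_{i\in\mathcal I}M_i\rangle$ for all $a\in\mathcal A$. Regard $\phi_d=\Phi^{[d]}$ as an element of $L^2(Q)^{\otimes2}\otimes H^{\otimes d}$ that is symmetric in its last $d$ slots. Substituting $X_i=M_i(1+\xi_i)$ gives
$$f_0=\sum_{J\subseteq\mathcal I}T_J,\qquad T_J=\Big\langle\Phi(W_1,W_\ell),\ X_1X_K\prod_{i\in J}\xi_i\Big\rangle,\tag{3}$$
and
$$\mathbb Ef_1=\sum_{\substack{U\subseteq(B_1\cup B_K)\setminus\{1,2\}\\|U|\le D}}\mathbb E\,\phi_{|U|}(W_1,W_2;W_U).\tag{4}$$
The $T_J$ are orthogonal, as one sees by first integrating a block that belongs to just one of the two index sets. Hence $\sum_J\mathbb ET_J^2=\sigma^2$.

**Lemma 4.** *Under the hypotheses of Lemma 2, $\|\phi_d\|\le4\sigma\tau^d$ for all $d\le D$, and $\|\phi_0\|\le(1+\epsilon)(1+3x)\sigma$.*

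*Proof.* For $k\ge0$, define the random tensors
$$\alpha_{i,k}=\xi_i^{[k+1]}\quad(i\in\mathcal I),\qquad
\alpha_{1,k}=\sqrt2\,\bar\delta_{W_1}\otimes X_1^{[k]},\qquad
\alpha_{K,k}=\sqrt2\,\bar\delta_{W_\ell}\otimes X_K^{[k]}.$$
Define operators $\Gamma_{i,k}$ by
$$\langle g,\Gamma_{i,k}\psi\rangle=\mathbb E\big[\langle g,\alpha_{i,0}\rangle\langle\psi,\alpha_{i,k}\rangle\big].$$
We claim that
$$\Gamma_{i,0}\succeq I,\qquad\|\Gamma_{i,k}\|\le\Lambda^k\quad(k\ge1).\tag{5}$$

**Case 1: $i\in\{1,K\}$.** The first bound follows from Lemma 1(a). For the second, $X_i^{[k]}$ is a sum over at most $r^k$ word sets. Lemma 1(b) gives $\|\Gamma_{i,k}\|\le2r^k2^{k+2}\le\Lambda^k$.

**Case 2: $i\in\mathcal I$.** Here $\langle g,\alpha_{i,0}\rangle=\sum_{j\in B_i}(g(W_j)-\mathbb Eg(W_j))$, so the first bound is Lemma 1(c).

For $a\ge1$, Lemma 1(b) with a constant first function gives $\|M_i^{[a]}\|\le r^a2^{a+1}\le(4r)^a$. The degree-$a$ part of $M_i^{-1}=\sum_{h\ge0}(1-M_i)^h$ is a sum over the $2^{a-1}$ compositions of $a$. Its norm is thus at most $(8r)^a$.

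For $g\in H$, Lemma 1(a) gives $\|g-\mathbb Eg(W_j)\|\le2\|g\|$. So Lemma 1(b) yields
$$\big|\mathbb E[\langle g,\alpha_{i,0}\rangle\langle\psi,X_i^{[a]}\rangle]\big|\le4r(2r)^a\|g\|\|\psi\|,$$
and the left side vanishes for $a=0$. Expanding $X_iM_i^{-1}$, we obtain
$$\|\Gamma_{i,k}\|\le\sum_{a=1}^{k+1}4r(2r)^a(8r)^{k+1-a}\le(8r)^{k+2}\le\Lambda^k.$$
This proves (5).

Now fix $J\subseteq\mathcal I$ of size $d\le D$, and let $i$ range over $J\cup\{1,K\}$. With the tensor slots arranged in the natural way, (3) becomes
$$2T_J=\sum_{\mathbf k}R_{\mathbf k},\qquad R_{\mathbf k}=\Big\langle\phi_{d+|\mathbf k|},\ \bigotimes_i\alpha_{i,k_i}\Big\rangle.$$
The sum is over nonnegative integer vectors $\mathbf k$ with $|\mathbf k|=\sum_ik_i\le D-d$. Let $\nu_J$ be the root mean square of the leading term $R_{\mathbf 0}$. Independence of the blocks and (5) give
$$\nu_J=\Big\|\Big(\bigotimes_i\Gamma_{i,0}^{1/2}\Big)\phi_d\Big\|\ge\|\phi_d\|.\tag{6}$$

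Independence also gives
$$\mathbb E[R_{\mathbf 0}R_{\mathbf k}]=\Big\langle\phi_d,\Big(\bigotimes_i\Gamma_{i,k_i}\Big)\phi_{d+|\mathbf k|}\Big\rangle.$$
For each $i$ with $k_i=0$, move one square root of $\Gamma_{i,0}$ to each side. Bound the other operators by (5). Applying further operators $\Gamma_{i,0}^{1/2}\succeq I$ to the untouched slots can only increase the two resulting norms. Since $\phi_{d+|\mathbf k|}$ is symmetric in its $H$ slots, it follows that
$$|\mathbb E[R_{\mathbf 0}R_{\mathbf k}]|\le\Lambda^{|\mathbf k|}\nu_J\nu_{J'}$$
for every $J'$ with $J\subseteq J'\subseteq\mathcal I$ and $|J'|=d+|\mathbf k|$. Such sets exist because $\tau<1$. The loss depends on the excess $|\mathbf k|$ but not on $d$, which is what permits polynomially large $D$.

At most $(d+2)^k\le(2D)^k$ vectors have $|\mathbf k|=k$. Multiply the expansion of $2T_J$ by $R_{\mathbf 0}$, take expectations, and divide by $\nu_J$ if it is nonzero. This gives
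$$\nu_J\le2\sqrt{\mathbb ET_J^2}+\sum_{k=1}^{D-d}(2D\Lambda)^k\min_{\substack{J'\supseteq J\\|J'|=d+k}}\nu_{J'}.$$

Let $\bar\nu_d$ be the root mean square of $\nu_J$ over the sets of size $d$. There are $\binom{K-2}d\ge\tau^{-2d}$ such sets, so the average of $\mathbb ET_J^2$ over them is at most $\sigma^2\tau^{2d}$. A uniformly chosen superset of a uniformly chosen set is again uniform. Minkowski's inequality therefore gives
$$\bar\nu_d\le2\sigma\tau^d+\sum_{k=1}^{D-d}(2D\Lambda)^k\bar\nu_{d+k}.$$

Since $\sum_{k\ge1}x^k\le1/2$, downward induction from $d=D$ shows that $\bar\nu_d\le4\sigma\tau^d$. With (6), this proves the first assertion. Substituting once more gives $\nu_\emptyset\le2\sigma(1+3x)$. Lemma 1(a) gives $\nu_\emptyset\ge2\|\phi_0\|/(1+\epsilon)$, which proves the second. □

*Proof of Lemma 2.* By Lemma 1(b), the term $U=\emptyset$ in (4) has magnitude at most $(1+\epsilon)^3\|\phi_0\|$.

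If $|U|=d\ge1$, the density of $(W_1,W_2,W_U)$ factors over at most two blocks. By Lemma 1(b), its norm is at most $2^{d+4}$. There are at most $(2r)^d$ such sets, and $4r\tau\le x$. Lemma 4 now gives
$$|\mathbb Ef_1|\le(1+\epsilon)^4(1+3x)\sigma+64\sigma\sum_{d\ge1}(4r\tau)^d\le\big[(1+\epsilon)^4(1+3x)+96x\big]\sigma.$$
Finally, average over the signs of the block roots, and use $\mathbb E\sigma\le(\mathbb E_0f^2)^{1/2}$. □

*Proof of Lemma 3.* For $X\in\{A,B\}$, put $m_X=\mathbb E[w_Xz_v]$ and $\Sigma_X=\Sigma(X,X)$. Then $\|m_X\|^2=\sum_{k\in X}\rho_{vk}^2\|\mu_k\|^2\ge cs^{1-\beta}$. By Utility Lemma 2, there is a constant $C_2$ such that, for large $C_1$,
$$\|\Sigma_X\|\le C_2\|m_X\|^2,\qquad\operatorname{tr}\Sigma_X^2\le2\kappa^2sp\le\tfrac n4\|m_X\|^4.$$

Let $\{X,Y\}=\{A,B\}$. The two sides are independent given $z_v$, and conditioning on a uniform sign at most doubles a second moment. So for fixed $u$,
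$$\mathbb E[\widehat\Sigma(X,Y)u]=\langle m_Y,u\rangle m_X,\qquad
\operatorname{Cov}[\widehat\Sigma(X,Y)u]\preceq\tfrac2n(u^\top\Sigma_Yu)\Sigma_X.\tag{7}$$

Rescaling does not affect the probe. So divide by $\|m_X\|^2$ each time an iterate is formed on side $X$, including at the start. For the resulting iterates $u_i$, put $a_i=\langle m_X,u_i\rangle$ and $V_i=u_i^\top\Sigma_Xu_i$. Let $\zeta$ be the sign $z_v$ in the starting sentence. Then $\mathbb E[\zeta a_0]=1$, $\mathbb Ea_0^2\le C_2$, and $\mathbb EV_0\le n/4$. By (7), $\mathbb E[\zeta a_i]=1$ for every $i$, and
$$\mathbb Ea_{i+1}^2\le\mathbb Ea_i^2+\frac{2C_2}n\mathbb EV_i,\qquad
\mathbb EV_{i+1}\le C_2\,\mathbb Ea_i^2+\tfrac12\mathbb EV_i.$$

The quantity $\mathbb Ea_i^2+(4C_2/n)\mathbb EV_i$ is initially at most $2C_2$, and grows by a factor of at most $1+4C_2^2/n$ per step. Since $L\le n$, we have $\mathbb Ea_i^2\le C$ throughout. The second recursion then gives $\mathbb EV_L\le2^{-L}n/4+C\le C$.

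Put $y=\widehat\Sigma(j,B)u_L$. As in (7), its conditional mean is $\rho_{vj}a_L\mu_j$, and its conditional covariance is at most $(2\kappa V_L/n)I$. Since $n\ge ps^{2\beta-1}\ge s^\beta$,
$$\mathbb E[\zeta\langle y,\mu_j\rangle]\ge cs^{-\beta/2},\qquad
\mathbb E\langle y,\mu_j\rangle^2\le Cs^{-\beta},\qquad
\mathbb E\|y\|^2\le Cs^{1-2\beta}.$$
By the Paley–Zygmund inequality, $\langle y,\mu_j\rangle^2\ge cs^{-\beta}$ with probability at least some constant $c'$. By Markov's inequality, $\|y\|^2\le Cs^{1-2\beta}$ except with probability $c'/2$. When both hold, $\langle y,\mu_j\rangle^2/\|y\|^2\ge c_1s^{\beta-1}$ for a suitable $c_1$. □

## Helper Lemmas

We record three elementary estimates. The first two use the following observation. If the words $k$ of any set are sorted by $|j\wedge k|$, then the $i$th has $|j\wedge k|\ge i$.

**Utility Lemma 1.** *In the balanced model, let $y$ be the coordinatewise product of the hidden signs of two independent sentences. For every word set $S$ and every $u\in\mathbb R^S$,*
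$$\mathbb E\,e^{\langle u,y_S\rangle}\le\exp\big(C|S|^{1-2\beta}\|u\|^2\big).$$

*Proof.* The signs $y$ follow the tree model with edge mean $\theta^2$. List the nodes from the top down. The root sign and the increments $y_v-\theta^2y_{\pi(v)}$ are martingale differences, each with conditional range $2$ and variance at least $1-\theta^4$. Write $\langle u,y_S\rangle$ as a combination of them with coefficients $t_v$. Hoeffding's lemma bounds the expectation by $\exp(\sum_vt_v^2/2)$. Moreover,
$$(1-\theta^4)\sum_vt_v^2\le\sum_{j,k\in S}u_ju_k|j\wedge k|^{-2\beta}\le\|u\|^2\sum_{i\le|S|}i^{-2\beta}\le C|S|^{1-2\beta}\|u\|^2.\qquad\square$$

**Utility Lemma 2.** *Under Assumption 1, each child of $v$ has at least $c_0|v|$ words, and every node $u\subseteq v$ has $\rho_{uv}^2\ge\kappa^{-2}(|u|/|v|)^\beta$. Also,*
$$\|\Sigma(v,v)\|\le C|v|^{1-\beta},\qquad\operatorname{tr}\Sigma(v,v)^2\le\kappa^2(|v|p+|v|^2).$$

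*Proof.* For $j\in u$, the ratio $\rho_{uv}^2=\rho_{vj}^2/\rho_{uj}^2$ is within a factor $\kappa^2$ of $(|u|/|v|)^\beta$. For a child it is at least $\kappa^{-2}$. This proves the first two claims.

Next, $\|\mu_j\|^2\le\kappa$, and $\Sigma(j,k)=\rho_{jk}\mu_j\mu_k^\top$ for $j\ne k$. So $\|\Sigma(j,k)\|\le\kappa^2|j\wedge k|^{-\beta}$ for all $j,k$, and summing along a row bounds the operator norm. The squared Frobenius norm is at most $\kappa^2p$ for a diagonal block, and at most $\kappa^2$ for any other block. □

**Utility Lemma 3.** *Let $x,x'$ be functions of the embeddings below two disjoint nodes, with second moments at most $C$. For $0<t\le1$ and $0<\delta\le1/2$, a median of means of $C't^{-2}\log(1/\delta)$ sentences estimates $\mathbb E[xx']$ to within $t$, with probability at least $1-\delta$.*

*Proof.* The variables are independent given the sign of either node, so $\mathbb E[x^2x'^2]\le2C^2$. Use an odd number $k\ge8\log(1/\delta)$ of batches, each of size at least $8C^2/t^2$. By Chebyshev's inequality, each batch mean is inaccurate with probability at most $1/4$. By Hoeffding's inequality, the median is inaccurate with probability at most $e^{-k/8}$. □
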